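\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Near-Tight Lower Bound for Noiseless Zeroth-Order Nonsmooth Nonconvex Optimization in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many function values are needed to find an \((\eta,\epsilon)\)-Goldstein stationary point of an \(L\)-Lipschitz function on \(\R^n\) with initial gap \(\Delta\). It is known that \(\mathcal O(n\Delta L^2/(\eta\epsilon^3))\) values suffice, even when they come from random samples. The known matching lower bounds rely on sampling noise, and for exact values they weaken to \(\Omega(n\Delta/(\eta\epsilon))\). We prove that every randomized algorithm needs \(\Omega(n\Delta L^2/(\eta\epsilon^3\log(L/\epsilon)))\) exact values. The bound holds when \(L/\epsilon\) and \(\Delta/(\eta\epsilon)\) exceed a constant, \(\Delta/(\eta\epsilon)\le\exp(cL^2/\epsilon^2)\), and \(n/\log n\) is at least of order \((L/\epsilon)^6+(\Delta/(\eta\epsilon))^2\). In this regime, removing all sampling noise and all client heterogeneity from a federated problem saves at most a logarithmic factor in worst-case function evaluations. The proof replaces a linear function by a uniformly close staircase function, and shows that learning its slope from exact values costs nearly as much as learning it from noisy ones.
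\end{abstract}

\section{Introduction}
\label{sec:introduction}
\IEEEPARstart{F}{ederated} zeroth-order methods \cite{fedzo,qiu,dangli} train a common model when the participating clients can evaluate their losses but cannot differentiate them. The underlying problem is
\begin{equation}
\begin{aligned}
\min_{x\in\X}\quad f(x)&:=\sum_{i=1}^M p_if_i(x),\\
f_i(x)&:=\E_{\xi_i\sim\mathcal D_i}[F_i(x,\xi_i)],
\end{aligned}
\label{eq:problem}
\end{equation}
where the positive weights \(p_i\) sum to one, \(\X\subseteq\R^n\) is closed and convex, and the losses are Lipschitz but may be nonsmooth and nonconvex. We ask how many evaluations are unavoidable in the most favorable case of \eqref{eq:problem}: there is no constraint, all clients hold the same objective, and every evaluation returns its exact value. All norms are Euclidean unless marked otherwise, and \(c,C\) denote positive absolute constants.

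\subsection{Related Work}
Zhang et al. \cite{zhang2020} gave the first finite-time guarantees for Goldstein stationarity \cite{goldstein}. With function values only, Lin et al. \cite{lin} obtained the rate \(\mathcal O(n^{3/2}\eta^{-1}\epsilon^{-4})\), and Chen et al. \cite{chen} reduced the exponent of \(\epsilon^{-1}\) to three. Kornowski and Shamir \cite{ks} reached \(\mathcal O(n\eta^{-1}\epsilon^{-3})\) by using the online-to-nonconvex conversion of Cutkosky et al. \cite{cmo}. Constrained and composite problems are treated in \cite{buzaglo,lity}.

On the lower-bound side, Cutkosky et al. \cite{cmo} showed that order \(\eta^{-1}\epsilon^{-3}\) noisy gradients are necessary. Kornowski \cite{korn} proved the same bound for exact gradients and zero-respecting algorithms. Neither result yields a factor \(n\). That factor was obtained for noisy values by Zhang et al. \cite{zhangball} on Euclidean balls and by Xia and Yuan \cite{xiayuan} on \(\R^n\). The instances of \cite{xiayuan} have smooth population objectives, and sampling noise supplies a factor \(L^2/\epsilon^2\). For exact values, their bound is \(\Omega(n\Delta/(\eta\epsilon))\) when \(\Delta/(\eta\epsilon)\le L^2/\epsilon^2\). They list the exact-value complexity as an open problem. They also ask whether a nonsmooth construction can remove the restriction on \(\Delta\). Table~\ref{tab:comparison} summarizes these results.

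Several ingredients of our proof have precedents. Hiding a chain of directions behind a radial normalization follows Carmon et al. \cite{carmon}, and coupling such a chain to a separate search space follows \cite{xiayuan}. Posterior means were used to analyze exact values of a maximum of random linear forms in the convex setting \cite{zhangconvex}. The product structure of posteriors is standard in communication lower bounds for estimation \cite{braverman}. Our staircase is a laminate in the sense of the theory of differential inclusions \cite{dm}. The new step is to arrange this laminate so that it is locally a decision list, which makes those arguments applicable to an almost linear function.

\begin{table*}[t]
\caption{Query bounds for \((\eta,\epsilon)\)-Goldstein stationarity. Each lower bound has its own conditions on the dimension and the gap.}
\label{tab:comparison}
\centering
\renewcommand{\arraystretch}{1.25}
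\begin{tabular}{llll}
\hline
Reference & Oracle & Scope & Bound\\
\hline
Kornowski and Shamir \cite{ks} & noisy or exact values & upper bound & \(\mathcal O(n\Delta L^2/(\eta\epsilon^3))\)\\
Kornowski \cite{korn} & exact gradients & zero-respecting algorithms & \(\Omega(\Delta L^2/(\eta\epsilon^3))\)\\
Zhang et al. \cite{zhangball} & noisy values & randomized algorithms on a ball & \(\Omega(n\Delta L^2/(\eta\epsilon^3))\)\\
Xia and Yuan \cite{xiayuan} & noisy values & randomized algorithms & \(\Omega(n\Delta L^2/(\eta\epsilon^3))\)\\
Xia and Yuan \cite{xiayuan} & exact values & randomized algorithms & \(\Omega(n\Delta/(\eta\epsilon))\)\\
Corollary~\ref{cor:tight} & exact values & randomized algorithms & \(\Omega(n\Delta L^2/(\eta\epsilon^3\log(L/\epsilon)))\)\\
\hline
\end{tabular}
\end{table*}

\subsection{Motivation}
Dang and Li \cite{dangli} split the error of a local zeroth-order estimator into a data-sampling part and a direction-sampling part. They improve their query bound by changing how the two are sampled. This raises the question of how much any sampling scheme or variance-reduction device can achieve.

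The exact-value oracle is the natural test, since it removes the data-sampling error at no cost. For smooth objectives this changes the complexity from order \(n\epsilon^{-4}\) to order \(n\epsilon^{-2}\) \cite{xiayuan}. The bounds above leave room for an equally large gain in the nonsmooth case.

Two difficulties arise in excluding it. First, an exact real value has no finite information capacity. Second, whatever hides the descent direction must now be part of the objective itself. It needs slopes of order \(L\), yet no convex combination of its nearby gradients may cancel a signal of order \(\epsilon\).

\subsection{Main Contributions}
Our lower bounds allow arbitrary adaptive randomized queries and arbitrary outputs in \(\R^n\). They assume \(L\ge C\epsilon\), \(C\le\Delta/(\eta\epsilon)\le\exp(cL^2/\epsilon^2)\), and \(n/\log n\ge C(\Delta/(\eta\epsilon))^2\).
\begin{enumerate}
\item We construct an \(\mathcal O(\sqrt K)\)-Lipschitz function on \(\R^m\) that is close to a random linear form \(\ip vy\) and has nearly the same derivative along \(v\). If \(m\ge CK^3\log m\), finding a direction with constant correlation to \(v\) takes \(\Omega(mK/\log K)\) exact values.
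\item We prove that Goldstein stationarity requires \(\Omega(n\Delta k/(\eta\epsilon\log k))\) exact values, where \(k=\min\{L^2/\epsilon^2,(n/\log n)^{1/3}\}\).
\item If also \(n/\log n\ge(L/\epsilon)^6\), this matches the upper bound of \cite{ks} within a factor \(\log(L/\epsilon)\). In that regime it answers the exact-value question of \cite{xiayuan} up to this factor, for gaps that may be exponentially large.
\item The lower bound applies to every federated protocol, including those that target the smoothed gradient mapping of \cite{dangli}.
\end{enumerate}

\subsection{Organization}
Section~\ref{sec:preliminaries} fixes the stationarity criterion and the oracle. Section~\ref{sec:construction} builds the hard instances. Section~\ref{sec:analysis} states their properties and the complexity bounds, and Section~\ref{sec:conclusion} concludes. The appendices contain all proofs.

\section{Preliminaries}
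\label{sec:preliminaries}

\subsection{Goldstein Stationarity and the Smoothed Gradient}
\begin{definition}[Goldstein stationarity]
Let \(f:\R^n\to\R\) be Lipschitz with Clarke subdifferential \(\partial f\), and put
\[
\partial_\eta f(x):=\operatorname{conv}\bigcup_{\|x'-x\|\le\eta}\partial f(x').
\]
A point \(x\) is \((\eta,\epsilon)\)-stationary if \(\operatorname{dist}(0,\partial_\eta f(x))\le\epsilon\).
\end{definition}

The set \(\partial f(x)\) is the convex hull of the limits of gradients taken outside any fixed null set \cite[Thm.~2.5.1]{clarke}. Hence, if \(\ip{\nabla f}{d}\le-a\) almost everywhere on the ball of radius \(2\eta\) around \(x\), then
\begin{equation}
\operatorname{dist}(0,\partial_\eta f(x))\ge a/\|d\|.
\label{eq:certificate}
\end{equation}

Let \(f_\eta(x)\) be the average of \(f\) over the ball of radius \(\eta\) around \(x\). Then \(\nabla f_\eta(x)\in\partial_\eta f(x)\) \cite{lin}. When \(\X=\R^n\), the projected gradient mapping used in \cite{dangli} equals \(\nabla f_\eta(x)\).

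\subsection{The Exact-Value Model}
Let \(\mathcal F(n,L,\Delta)\) be the class of \(L\)-Lipschitz functions on \(\R^n\) with \(f(0)-\inf f\le\Delta\).

\begin{definition}[Exact-value complexity]
An \(N\)-query algorithm selects \(N\) points in turn, receives the real number \(f(x)\) at each, and then outputs a point. Each selection, including the output, is a measurable function of the previous answers and a random seed. We write \(\mathcal N^\star\) for the least \(N\) such that some \(N\)-query algorithm outputs an \((\eta,\epsilon)\)-stationary point with probability at least \(2/3\) for every \(f\in\mathcal F(n,L,\Delta)\).
\end{definition}

The following known result is used only for the upper bound.

\begin{proposition}[Kornowski and Shamir \cite{ks}]
\label{prop:upper}
Let \(f=\E F(\cdot,\xi)\) satisfy \(f(0)-\inf f\le\Delta\), and let the Lipschitz constant of \(F(\cdot,\xi)\) have second moment at most \(L^2\). If \(L\ge\epsilon\) and \(\Delta\ge\eta\epsilon\), a randomized algorithm using \(\mathcal O(n\Delta L^2/(\eta\epsilon^3))\) sample-function values returns \(x\) with \(\E\operatorname{dist}(0,\partial_\eta f(x))\le\epsilon\).
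\end{proposition}

\section{Hard Instances}
\label{sec:construction}
The construction has two integer parameters: the number \(S\) of stages and the number \(K\ge2\) of random vectors per stage. It also uses a small absolute constant \(\lambda\), fixed in Appendix~\ref{app:geometry}, and
\begin{equation}
\kappa:=\lambda^2,\quad\gamma:=\kappa^3,\quad R:=S/\kappa^2,\quad\Lambda:=\sqrt{\log R}.
\label{eq:constants}
\end{equation}
Set \(m:=\lfloor n/2\rfloor\) and write \(x=(z,y)\in\R^{n-m}\times\R^m\).

\subsection{Staircase Averaging}
Let \(h:=\gamma/K\). For \(j\ge2\), let \(\sigma_j:\R\to\R\) be the continuous function with \(\sigma_j(0)=0\) whose slope is one on the intervals \([ijh,ijh+h]\), \(i\in\mathbb Z\), and zero elsewhere. Its average slope is \(1/j\). For \(s\in\R^K\), define
\begin{equation}
A_1:=s_1,\quad A_j:=A_{j-1}+\sigma_j(s_j-A_{j-1}),
\label{eq:staircase}
\end{equation}
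and let \(A(s):=A_K\). Replacing \(\sigma_j(a)\) by \(a/j\) would give the recursion for a running mean. The function \(A\) stays close to that mean, but each of its affine pieces depends on a single coordinate.

\subsection{Masked Linear Forms}
Draw independent vectors \(u_1,\ldots,u_K\sim N(0,I_m/m)\), and set
\[
v:=\frac1{\sqrt K}\sum_{j=1}^Ku_j,\qquad s_j(y):=\sqrt K\ip{u_j}{y}.
\]
The coordinates of \(s(y)\) have mean \(\ip vy\). To treat distant queries, we widen the steps with \(\|y\|\). Write \(\max\{1,\|y\|\}=(1+\theta)a\) with \(a\in\{1,2,4,\ldots\}\) and \(\theta\in[0,1)\), and define the continuous function
\begin{equation}
\Phi(y):=(1-\theta)\,a\,A\!\left(\frac{s(y)}{a}\right)+2\theta a\,A\!\left(\frac{s(y)}{2a}\right).
\label{eq:mask}
\end{equation}
Stage \(t\in\{1,\ldots,S\}\) uses an independent copy \(U_t=(u_{t,1},\ldots,u_{t,K})\), with associated \(v_t\) and \(\Phi_t\).

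\subsection{The Objective}
Independently of the \(U_t\), draw a uniformly random orthonormal system \(w_1,\ldots,w_S\in\R^{n-m}\). We call these vectors keys. Define
\begin{equation}
\begin{gathered}
r:=\sqrt{1+\|z\|^2/R^2},\qquad\rho:=\sqrt{r^2+\|y\|^2},\\
\pi_t:=\frac{\ip{w_t}{z}}{r},\quad q_t:=\frac{\ip{w_t}{z}}{\rho},\quad\ell_t:=\frac{\ip{v_t}{y}}{\rho},
\end{gathered}
\label{eq:coordinates}
\end{equation}
together with \(q_0:=10\) and \(\bar q_t:=\max_{i\ge t}q_i\).

The first part of the objective rewards keys that have been found. For \(\pi\in\R^S\), put
\[
a_i:=(\pi_i-1)_+,\quad a_i':=(-\pi_i-1)_+,\quad T_t:=\Bigl(\sum_{i\ge t}a_i^2\Bigr)^{1/2},
\]
with \(T_{S+1}:=0\). Let \(\psi(T):=T+\Lambda(T-12)_+\) and
\begin{equation}
G(\pi):=\max_{1\le t\le S+1}\bigl[12(S+1-t)-\psi(T_t)\bigr]+\|a'\|.
\label{eq:potential}
\end{equation}

The second part leads from one key to the next. With \(\chi(a):=\min\{1,\max\{0,a\}\}\), define
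\begin{subequations}
\label{eq:stage}
\begin{align}
J_t&:=2+\ell_t+(\ell_t-\kappa)_+\,\chi\bigl(\tfrac{q_t+2}{4}\bigr),\\
H_t&:=\chi(5-\bar q_t)\Bigl[3\chi\bigl(\tfrac{q_{t-1}-6}{3}\bigr)+\chi(q_{t-1}-7)J_t\Bigr],\\
\omega_t&:=\chi(q_{t-1}-7)\,\chi(3-\bar q_t)\,\chi(2-|\ell_t|/\kappa),\\
E_t&:=\omega_t\,\bigl(\Phi_t(y)-\ip{v_t}{y}\bigr).
\end{align}
\end{subequations}
The unscaled hard instance is
\begin{equation}
\bar f(x):=r\,G(\pi)+\rho-\lambda\sum_{t=1}^S(\rho H_t+E_t).
\label{eq:instance}
\end{equation}

\begin{remark}[Role of the terms]
Key \(t-1\) switches stage \(t\) on, and the objective then decreases along \(v_t\). While \(|\ell_t|\le\kappa\) and no later key is in use, the term \(E_t\) replaces \(\ip{v_t}{y}\) by \(\Phi_t(y)\). Once \(\ell_t>\kappa\), the last term of \(J_t\) exposes key \(t\), which in turn switches the stage off. The switches create no stationary points because \(\Phi_t(y)-\ip{v_t}{y}\) is small in value, although its gradient is large.
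\end{remark}

\section{Complexity Analysis}
\label{sec:analysis}

\subsection{Common Conditions}
Throughout the analysis, we assume
\begin{equation}
K\ge2,\quad S\ge C_0,\quad m\ge C_0(K^3+S^2)\log m,
\label{eq:regime}
\end{equation}
where \(m\ge2\) and \(C_0\) is sufficiently large in terms of \(\lambda\). In particular, \(1\le\Lambda\le\sqrt S\). We call an instance \emph{regular} if, for all \(t\) and \(j\),
\begin{equation}
\|u_{t,j}\|\le2,\qquad\bigl|\sqrt K\ip{u_{t,j}}{v_t}-1\bigr|\le\gamma.
\label{eq:regular}
\end{equation}
Averaging over \(j\) then gives \(|\|v_t\|^2-1|\le\gamma\).

\subsection{Auxiliary Results}
The first two lemmas describe the staircase at large and at small scales.

\begin{lemma}[Approximation]
\label{lem:approx}
\normalfont
For all \(s\in\R^K\), we have \(0\le A(s)-K^{-1}\sum_js_j\le\gamma\). On a regular instance, for each \(t\) and almost every \(y\),
\begin{equation}
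\begin{gathered}
|\Phi_t(y)-\ip{v_t}{y}|\le\gamma\max\{1,\|y\|\},\\
\|\nabla\Phi_t(y)\|\le3\sqrt K,\qquad|\ip{\nabla\Phi_t(y)-v_t}{v_t}|\le8\gamma.
\end{gathered}
\label{eq:mask_properties}
\end{equation}
\end{lemma}

\begin{lemma}[Local decision list]
\label{lem:list}
\normalfont
Every cube \(B=\bar s+[-h/5,h/5]^K\) has a partition into at most \(K^2\) Borel cells with the following property. For each cell, there are an index \(j\) and a constant \(b\) such that \(A(s)=s_j+b\) on the cell, and every section of the cell with \(s_j\) fixed is a product of intervals.
\end{lemma}

The product sections keep the vectors \(u_j\) conditionally independent as values are revealed. This yields the cost of one stage.

\begin{lemma}[Cost of one stage]
\label{lem:stage}
\normalfont
Let \(N_0:=\lfloor c_1mK/\log K\rfloor\), where \(c_1>0\) is sufficiently small in terms of \(\lambda\). Suppose that a randomized algorithm, with no prior information on \(u_1,\ldots,u_K\), adaptively evaluates \(\Phi\) at \(y_1,\ldots,y_{N_0}\). Then
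\[
\PP\bigl(|\ip{v}{y_i}|>\kappa\|y_i\|\text{ for some }i\le N_0\bigr)\le1/100.
\]
\end{lemma}
\begin{proof}[Proof of Lemmas~\ref{lem:approx}--\ref{lem:stage}]
See Appendix~\ref{app:mask}.
\end{proof}

The next lemma shows that no stage can be avoided by stopping at another stationary point.

\begin{lemma}[Location of stationary points]
\label{lem:geometry}
\normalfont
On a regular instance, \(\bar f\) is \(C(\sqrt K+\Lambda)\)-Lipschitz and \(\bar f(0)-\inf\bar f\le13S\). Moreover, at every \(x\) with \(|\pi_S|\le1\),
\begin{equation}
\operatorname{dist}\bigl(0,\partial_{\kappa/20}\bar f(x)\bigr)\ge\lambda^3/16.
\label{eq:nonstationary}
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:geometry}.
\end{proof}

\subsection{Lower Bound}
\begin{theorem}[Exact-value lower bound]
\label{thm:main}
\normalfont
There are absolute constants \(c,C>0\) with the following property. Suppose that \(n\ge3\), \(L\ge C\epsilon\), and
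\begin{equation}
C\le\frac{\Delta}{\eta\epsilon}\le\exp\Bigl(\frac{cL^2}{\epsilon^2}\Bigr),\qquad\frac{n}{\log n}\ge C\Bigl(\frac{\Delta}{\eta\epsilon}\Bigr)^2.
\label{eq:conditions}
\end{equation}
Let \(k:=\min\{L^2/\epsilon^2,(n/\log n)^{1/3}\}\). For every \(N\)-query algorithm with
\begin{equation}
N\le c\,\frac{n\Delta}{\eta\epsilon}\cdot\frac{k}{\log k},
\label{eq:budget}
\end{equation}
there is an \(f\in\mathcal F(n,L,\Delta)\) on which the output is \((\eta,\epsilon)\)-stationary with probability at most \(1/10\).
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\begin{corollary}[Complexity in high dimension]
\label{cor:tight}
\normalfont
Under the conditions of Theorem~\ref{thm:main}, if also \(n/\log n\ge(L/\epsilon)^6\), then
\begin{equation}
\frac{c\,n\Delta L^2}{\eta\epsilon^3\log(L/\epsilon)}\le\mathcal N^\star\le\frac{C\,n\Delta L^2}{\eta\epsilon^3}.
\label{eq:tight}
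\end{equation}
\end{corollary}

\begin{remark}[Range of parameters]
For fixed \(L\), \(\Delta\), and \(\eta\), Corollary~\ref{cor:tight} applies to all small \(\epsilon\) once \(n\) is at least of order \(\epsilon^{-6}\log(1/\epsilon)\). This requirement is stronger than the dimension condition in \cite{xiayuan}, and we do not claim that it is necessary. We also do not determine whether the logarithm in \eqref{eq:tight} can be removed.
\end{remark}

\subsection{Consequences for Federated Methods}
\begin{corollary}[Federated lower bound]
\label{cor:federated}
\normalfont
Assume the conditions of Theorem~\ref{thm:main}, let \(\X=\R^n\), and fix any \(M\) and any weights \(p_i\). Consider a randomized zeroth-order protocol for \eqref{eq:problem}, with unrestricted communication and computation, whose clients make \(N\) evaluations in total. If \(N\) satisfies \eqref{eq:budget}, there is an instance with \(F_i(\cdot,\xi_i)=f\in\mathcal F(n,L,\Delta)\) for all \(i\) and \(\xi_i\) on which the output \(\widehat x\) satisfies
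\[
\|\nabla f_\eta(\widehat x)\|\ge\operatorname{dist}(0,\partial_\eta f(\widehat x))>\epsilon
\]
with probability at least \(9/10\).
\end{corollary}
\begin{proof}[Proof of Corollaries~\ref{cor:tight} and \ref{cor:federated}]
See Appendix~\ref{app:main}.
\end{proof}

\begin{remark}[Limit of variance reduction]
The upper bound in Proposition~\ref{prop:upper} allows noisy losses. It also allows heterogeneous clients, because the client index can be drawn as part of the sample. In the regime of Corollary~\ref{cor:tight}, no choice of minibatches, directions, control variates, or local steps improves that worst-case query bound by more than \(\mathcal O(\log(L/\epsilon))\).
\end{remark}

\section{Conclusion}
\label{sec:conclusion}
We determined the randomized exact-value complexity of Goldstein stationarity within a factor \(\log(L/\epsilon)\), in polynomially large dimension and for \(C\le\Delta/(\eta\epsilon)\le\exp(cL^2/\epsilon^2)\). In this regime, nonsmoothness alone is nearly as costly as nonsmoothness together with sampling noise. The logarithmic factor and the complexity in lower dimensions remain open.

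\appendices
\section{Proofs for the Masked Linear Form}
\label{app:mask}

\begin{proof}[Proof of Lemma~\ref{lem:approx}]
The definition of \(\sigma_j\) gives \(0\le\sigma_j(a)-a/j\le h\). Therefore
\[
0\le jA_j-(j-1)A_{j-1}-s_j\le jh.
\]
Summing over \(j\) and dividing by \(K\) proves the first claim. Substituting it into \eqref{eq:mask} bounds the approximation error by \((1+\theta)a\gamma\).

Each affine piece of \(A_j\) equals \(A_{j-1}\) or \(s_j\) up to an additive constant. By induction, \(\nabla A\) is a coordinate vector almost everywhere. Hence, for almost every \(y\), there are indices \(j,j'\) such that
\[
\nabla\Phi(y)=(1-\theta)\sqrt Ku_j+\theta\sqrt Ku_{j'}+e.
\]
The vector \(e\) comes from differentiating \(\theta\). We have \(\|\nabla\theta\|\le1/a\), and the two interpolated values differ by at most \(3\gamma a\), so \(\|e\|\le3\gamma\). The gradient bounds now follow from \eqref{eq:regular}.
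\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:list}]
The map \((A_{j-1},s_j)\mapsto A_j\) is nondecreasing in both arguments and commutes with adding a common constant. Thus every \(A_j\) is \(1\)-Lipschitz in the maximum norm. On \(B\), the argument \(s_j-A_{j-1}\) therefore ranges over an interval of length at most \(4h/5\). Such an interval contains at most one breakpoint of \(\sigma_j\). Consequently, on \(B\), the function \(A_j\) is one of
\begin{gather*}
A_{j-1}+b,\qquad s_j+b',\\
\min\{A_{j-1}+b,s_j+b'\},\qquad\max\{A_{j-1}+b,s_j+b'\},
\end{gather*}
for some constants \(b,b'\). Unrolling the recursion gives distinct indices \(j_1,\ldots,j_p\), shifted coordinates \(\zeta_i=s_{j_i}+b_i\), and operations \(\circ_i\in\{\min,\max\}\) such that \(A=P_p\) on \(B\), where
\[
P_1=\zeta_1,\qquad P_i=\zeta_i\circ_iP_{i-1}.
\]

Break ties by comparing the pairs \((\zeta_i,i)\) lexicographically. Each \(P_i\) then has a unique winning index. Let \(a\) be the winner of \(P_p\). Call an index \(i\ne a\) \emph{high} or \emph{low} according to its position relative to \(a\) in this order. Call \(i\ge2\), \(i\ne a\), \emph{passive} if it is high and \(\circ_i=\min\), or if it is low and \(\circ_i=\max\).

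The index \(a\) wins exactly when every \(i>a\) is passive and, if \(a>1\), the winner of \(P_{a-1}\) lies on the losing side for \(\circ_a\). Consider \(i<a\). If \(i\) is passive, the winners of \(P_i\) and \(P_{i-1}\) lie on the same side of \(a\). Otherwise, the winner of \(P_i\) lies on the same side as \(i\).

Let \(a'\) be the largest nonpassive index below \(a\), with \(a'=0\) if \(a=1\). The pair \((a,a')\) prescribes the side of every index \(i\ge a'\) other than \(a\). Conversely, these sides force the pair to be \((a,a')\). The pairs therefore partition \(B\) into at most \(K^2\) cells. On a cell we have \(A=\zeta_a\). Once \(\zeta_a\) is fixed, each prescribed side restricts one coordinate to a half-line.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stage}]
Fix the seed of the algorithm. By \eqref{eq:mask}, a query to \(\Phi\) is determined by two queries to \(y\mapsto A(s(y))\) in the same direction and of norm at most two. It suffices to treat \(Q:=2N_0\) queries of this kind. Let \(g_j:=\sqrt m\,u_j\), so that \(g=(g_1,\ldots,g_K)\) is a standard Gaussian vector in \(\R^{mK}\).

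\emph{An augmented transcript.} We define transcripts \(\mathcal T_0,\ldots,\mathcal T_Q\) recursively. For the next query \(y\), let \(\bar s:=\E[s(y)\mid\mathcal T_i]\), and let \(B\) be the cube of Lemma~\ref{lem:list} centered at \(\bar s\).

If \(s(y)\in B\), we append the label of its cell and the value of the designated coordinate \(s_j(y)\). These determine \(A(s(y))\). If \(s(y)\notin B\), we append a label giving the first coordinate outside its interval and the side on which it lies. We then \emph{abort}, and the transcript stays frozen. Each step has at most \(K^2+2K\le2K^2\) labels.

For a fixed sequence of labels, consider the \emph{forced} experiment that uses those labels whether or not they are correct. The conditional means are treated as fixed measurable functions of the transcript, extended arbitrarily to impossible transcripts. The forced experiment makes at most \(Q\) adaptive linear measurements of \(g\), each involving a single \(g_j\). Given their values, the \(g_j\) are independent standard Gaussians on affine subspaces.

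Given the same values, Lemma~\ref{lem:list} shows that the labels are correct exactly when \(g\) lies in a certain product of convex sets. This also holds for the abort labels. It follows that, given a true transcript \(\mathcal T_i\), the \(g_j\) are independent, and each is a standard Gaussian on an affine subspace conditioned on a convex set.

By the Brascamp--Lieb inequality \cite{bl}, a standard Gaussian conditioned on a convex set has covariance at most the identity. This remains true after an exponential tilt. Integrating the second derivative of the log-moment generating function gives
\begin{equation}
\E\bigl[e^{\ip{b}{g-\E[g\mid\mathcal T_i]}}\bigm|\mathcal T_i\bigr]\le e^{\|b\|^2/2},\qquad b\in\R^{mK}.
\label{eq:subgaussian}
\end{equation}
Since \(\|y\|\le2\) and \(h=\gamma/K\), the probability of an abort is at most
\begin{equation}
2QK\exp\bigl(-\gamma^2m/(200K^3)\bigr).
\label{eq:abort}
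\end{equation}

\emph{Size of the posterior mean.} Let \(\mu=(\mu_1,\ldots,\mu_K):=\E[g\mid\mathcal T_Q]\), viewed as a function of the transcript. In a forced experiment, let \(\Pi g\) be the projection of \(g\) onto the span of the measured directions. Adaptive Gram--Schmidt orthogonalization bounds \(\|\Pi g\|^2\) by a sum of \(Q\) squared independent standard normals. Conditional on the forced transcript, the Gaussian moment formula gives
\begin{align*}
\E\bigl[e^{\ip\mu g/3-\|\mu\|^2/6}\bigm|\text{transcript}\bigr]
&\le e^{\ip{\mu}{\Pi g}/3-\|\mu\|^2/9}\\
&\le e^{\|\Pi g\|^2/4}.
\end{align*}
The right-hand side has expectation at most \(2^{Q/2}\). For each \(g\), the true transcript is one of at most \((2K^2)^Q\) forced transcripts. Hence, in the true experiment,
\[
\E\,e^{\ip\mu g/3-\|\mu\|^2/6}\le(3K^2)^Q.
\]
Jensen's inequality and \(\E\ip\mu g=\E\|\mu\|^2\) yield
\begin{equation}
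\E\|\mu\|^2\le6Q\log(3K^2).
\label{eq:energy}
\end{equation}

\emph{Correlation with \(v\).} For \(j\ne j'\), conditional independence gives \(\E\ip{\mu_j}{\mu_{j'}}=\E\ip{g_j}{g_{j'}}=0\). Thus the martingale \(\bar v_i:=\E[v\mid\mathcal T_i]\) satisfies \(\E\|\bar v_Q\|^2=\E\|\mu\|^2/(mK)\). By \eqref{eq:energy} and Doob's inequality,
\begin{equation}
\PP\Bigl(\max_{i\le Q}\|\bar v_i\|>\frac\kappa2\Bigr)\le\frac{24Q\log(3K^2)}{\kappa^2mK}\le\frac1{200}
\label{eq:doob}
\end{equation}
when \(c_1\) is small. For the query \(y\) determined by \(\mathcal T_i\), \eqref{eq:subgaussian} implies
\[
\PP\bigl(|\ip{v-\bar v_i}{y}|>\kappa\|y\|/2\bigr)\le2e^{-\kappa^2m/8}.
\]
We have \(Q\le m^2\). By \eqref{eq:regime}, these \(Q\) probabilities and \eqref{eq:abort} sum to at most \(1/200\). Outside these events and the event in \eqref{eq:doob}, every query satisfies \(|\ip vy|\le\kappa\|y\|\).
\end{proof}

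\section{Proofs for the Geometry of the Objective}
\label{app:geometry}
In this appendix, \(C\) does not depend on \(\lambda\), and \(\lambda\) is chosen small enough for the finitely many inequalities below. The functions involved are Lipschitz and piecewise smooth. We differentiate them almost everywhere and write \(D_d\) for the derivative along \(d\). The map \(z\mapsto\pi\) is a \(1\)-Lipschitz submersion with \(\|\pi\|<R\), so null sets of values of \(\pi\) pull back to null sets.

We call \(\tau\in\{1,\ldots,S+1\}\) a \emph{frontier} of \(\pi\) if \(|\pi_i|\le3/2\) for all \(i\ge\tau\), and either \(\tau=1\) or \(\pi_{\tau-1}\ge11\).

\begin{lemma}[Key potential]
\label{lem:potential}
\normalfont
The function \(G\) is nonnegative, nonincreasing in each coordinate, and \((\Lambda+2)\)-Lipschitz, and \(G(0)=12S\). In addition, the following statements hold.
\begin{enumerate}
\item[(a)] \(\nabla_z[rG(\pi)]=\sum_i\partial_iG(\pi)w_i+e\), with \(\|e\|\le C\kappa^2\).
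\item[(b)] If \(\|\pi^\circ\|\le R\) and \(\pi^\circ\) has no frontier, there is a unit vector \(b\) such that \(D_bG\le-1/56\) almost everywhere within distance \(1/8\) of \(\pi^\circ\).
\end{enumerate}
\end{lemma}
\begin{proof}
The initial claims follow directly from \eqref{eq:potential}.

For (a), the chain rule gives \(e=(G-\ip{\nabla G}{\pi})\nabla r\), where \(\|\nabla r\|\le1/R\). The maximum in \eqref{eq:potential} lies in \([0,12S]\), and a maximizing \(t\) has \(\psi(T_t)\le12S\). If \(T_t>0\), the contribution of this maximum to \(|\ip{\nabla G}{\pi}|\) is
\[
\psi'(T_t)\Bigl(T_t+\frac1{T_t}\sum_{i\ge t}a_i\Bigr)\le12S+12\Lambda+(1+\Lambda)\sqrt S.
\]
The term \(\|a'\|\) contributes at most \(\|a'\|_1/\|a'\|\le\sqrt S\) in absolute value to \(G-\ip{\nabla G}{\pi}\). Therefore \(\|e\|\le CS/R=C\kappa^2\).

For (b), a superscript \(\circ\) denotes a value at \(\pi^\circ\), and \(\pi\) is any point within distance \(1/8\). Suppose first that \(\|(a')^\circ\|\ge1/2\). Along \(b=(a')^\circ/\|(a')^\circ\|\), the term \(\|a'\|\) decreases at rate at least \(1/2\). The other term does not increase, since \(b\ge0\).

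Otherwise, all \(\pi_i^\circ\ge-3/2\). We claim that every \(t\) maximizing at \(\pi\) has \(T_t^\circ\ge1/2\). If not, then \(\pi_i^\circ\le3/2\) for \(i\ge t\). When \(t>1\), comparison with the index \(t-1\) gives \(\psi(T_{t-1})\ge12\). Thus \(T_{t-1}^\circ\ge12-1/8\) and \(a_{t-1}^\circ\ge11\). In either case \(t\) is a frontier of \(\pi^\circ\), a contradiction.

Let \(\vartheta_i:=1\) if \(T_i^\circ\le13\), and let \(\vartheta_i:=1/(\Lambda T_i^\circ)\) otherwise. This sequence is nondecreasing in \(i\). Put \(b_i:=\vartheta_ia_i^\circ\). Using \((a_i^\circ)^2=(T_i^\circ)^2-(T_{i+1}^\circ)^2\) and \(1-\nu\le\log(1/\nu)\), we obtain
\[
\|b\|^2\le13^2+\Lambda^{-2}\bigl(1+2\log(R/13)\bigr)\le14^2.
\]
For a maximizing \(t\),
\[
D_bT_t\ge\frac{\vartheta_t}{T_t}\sum_{i\ge t}a_ia_i^\circ\ge\vartheta_t\Bigl(T_t-\frac18\Bigr)\ge\frac{\vartheta_tT_t^\circ}{2}.
\]
If \(T_t^\circ\le13\), this is at least \(1/4\), and \(\psi'\ge1\). If \(T_t^\circ>13\), it is at least \(1/(2\Lambda)\), and \(\psi'(T_t)\ge\Lambda\). Hence \(D_bG\le-1/4\). Normalizing \(b\) proves (b).
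\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:geometry}]
\emph{Global bounds.} The terms \(H_t\) and \(E_t\) are supported on \(\{q_{t-1}\ge6,\ \bar q_t\le5\}\). These sets are disjoint for different \(t\), so only one stage contributes near any point. Since \(|\ell_t|\le2\), we have \(0\le H_t\le9\). Lemma~\ref{lem:approx} gives \(|E_t|\le\gamma\rho\). Thus \(\bar f\ge0\) and \(\bar f(0)\le12S+1\), which proves the gap bound.

For \(d=(d_z,d_y)\), the chain rule gives
\begin{equation}
\begin{aligned}
D_d(\rho H_t)={}&\sum_{i\ge1}\frac{\partial H_t}{\partial q_i}\ip{w_i}{d_z}\\
&+\frac{\partial H_t}{\partial\ell_t}\ip{v_t}{d_y}+\beta_tD_d\rho,
\end{aligned}
\label{eq:chain}
\end{equation}
where \(\beta_t:=H_t-\sum_iq_i\partial_{q_i}H_t-\ell_t\partial_{\ell_t}H_t\). At most three derivatives \(\partial_{q_i}H_t\) are nonzero. Each is bounded and vanishes unless \(|q_i|\le9\). Hence \(|\beta_t|\le C\) and \(\|\nabla(\rho H_t)\|\le C\).

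The same calculation gives \(\|\nabla\omega_t\|\le C/(\kappa\rho)\). By Lemma~\ref{lem:approx} and \(\gamma=\kappa^3\),
\begin{equation}
\|\nabla_zE_t\|+|D_{(0,v_t)}E_t|\le C\kappa^2,\qquad\|\nabla E_t\|\le C\sqrt K.
\label{eq:mask_error}
\end{equation}
Together with Lemma~\ref{lem:potential}, these estimates prove the Lipschitz bound. We also record that \(\|\nabla_z\rho\|\le1/R\le\kappa^2\) and \(D_{(0,v_t)}\rho=\ell_t\).

\emph{A descent direction.} Fix \(x^\circ\) with \(|\pi_S^\circ|\le1\), and let \(\mathcal B\) be the ball of radius \(\delta:=\kappa/10\) around it. On \(\mathcal B\),
\begin{equation}
|q_i-q_i^\circ|\le\delta(1+|q_i^\circ|),\qquad|\ell_t-\ell_t^\circ|\le4\delta.
\label{eq:variation}
\end{equation}
We find a fixed \(d\) with \(\|d\|\le2\) and \(D_d\bar f\le-\lambda^3/8\) almost everywhere on \(\mathcal B\). Then \eqref{eq:certificate} proves \eqref{eq:nonstationary}.

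\emph{Case 1: \(\pi^\circ\) has no frontier.} Take \(b\) from Lemma~\ref{lem:potential} and \(d=(\sum_ib_iw_i,0)\). By \eqref{eq:mask_error}, \(D_d\bar f\le-1/56+C\lambda\).

In the remaining cases, \(\pi^\circ\) has a frontier \(\tau\). We have \(\tau\le S\) because \(|\pi_S^\circ|\le1\).

\emph{Case 2: some \(t\) satisfies}
\begin{equation}
q_{t-1}^\circ\ge6.9,\qquad\bar q_t^\circ\le3.1,\qquad|\ell_t^\circ|\le3\kappa.
\label{eq:masked_case}
\end{equation}
By \eqref{eq:variation}, only stage \(t\) contributes on \(\mathcal B\). Moreover, \(\chi(5-\bar q_t)=1\) and \(|\ell_t|\le4\kappa\) there.

If \(q_{t-1}^\circ\le8.5\), then \(t>1\) and \(6<q_{t-1}<9\) on \(\mathcal B\). Since \(J_t\ge0\), we have \(\partial_{q_{t-1}}H_t\ge1\). Take \(d=(w_{t-1},0)\). Monotonicity of \(G\), Lemma~\ref{lem:potential}(a), \eqref{eq:chain}, and \eqref{eq:mask_error} give \(D_d\bar f\le-\lambda+C\kappa^2\).

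If \(q_{t-1}^\circ>8.5\), then \(\chi(q_{t-1}-7)=1\) on \(\mathcal B\), so \(\partial_{\ell_t}H_t\ge1\). For \(d=(0,v_t)\),
\[
D_d\bar f\le(1-\lambda\beta_t)\ell_t-\lambda\|v_t\|^2+C\kappa^2\le-\lambda/2+C\lambda^2.
\]

\emph{Case 3: no \(t\) satisfies \eqref{eq:masked_case}.} By \eqref{eq:variation}, every \(\omega_t\), and hence every \(E_t\), vanishes on \(\mathcal B\).

If \(\|y^\circ\|\ge\rho^\circ/10\), take \(d=(0,-y^\circ/\|y^\circ\|)\). Then \(D_d\rho\le-1/11\), so \(D_d\bar f\le-1/11+C\lambda\).

Otherwise, \(0.99\le r^\circ/\rho^\circ\le1\). The frontier property gives \(q_{\tau-1}^\circ\ge10\) and \(|q_i^\circ|\le3/2\) for \(i\ge\tau\). Since \eqref{eq:masked_case} fails for \(\tau\), we have \(|\ell_\tau^\circ|>3\kappa\). On \(\mathcal B\), only stage \(\tau\) contributes, and
\[
H_\tau=5+\ell_\tau+(\ell_\tau-\kappa)_+\frac{q_\tau+2}{4}.
\]
If \(\ell_\tau^\circ>3\kappa\), then \(\partial_{q_\tau}H_\tau\ge\kappa/4\). For \(d=(w_\tau,0)\),
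\[
D_d\bar f\le-\lambda\kappa/4+C\kappa^2=-\lambda^3/4+C\lambda^4.
\]
If \(\ell_\tau^\circ<-3\kappa\), then \(\rho H_\tau=5\rho+\ip{v_\tau}{y}\). For \(d=(0,v_\tau)\),
\[
D_d\bar f=(1-5\lambda)\ell_\tau-\lambda\|v_\tau\|^2\le-\lambda/2.
\]
Each of these bounds is at most \(-\lambda^3/8\) for small \(\lambda\).
\end{proof}

\section{Proofs of the Main Results}
\label{app:main}
From now on, \(\lambda\) is fixed, and constants may depend on it.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first consider an algorithm that makes \(N<SN_0/2\) queries to \(\bar f\) under \eqref{eq:regime}. Fix its seed.

\emph{Regularity.} We have
\[
\sqrt K\ip{u_{t,j}}{v_t}=\|u_{t,j}\|^2+\Bigl\langle u_{t,j},\sum_{i\ne j}u_{t,i}\Bigr\rangle.
\]
Given \(u_{t,j}\), the last term is centered normal with variance at most \(K\|u_{t,j}\|^2/m\). Gaussian and chi-square tail bounds show that \eqref{eq:regular} fails with probability at most \(CSKe^{-c\gamma^2m/K}\le1/100\).

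\emph{A simulated oracle.} The simulator keeps a level \(t\), initially equal to one. It \emph{tests} each query \((z,y)\) at the current level. If \(|\ip{v_t}{y}|>\kappa\|y\|\), it raises the level and tests the same query again. It halts if the level reaches \(S+1\). Otherwise, it answers at the first level \(t\) with \(|\ip{v_t}{y}|\le\kappa\|y\|\). The answer is \eqref{eq:instance}, with \(\ip{w_i}{z}\) replaced by zero for all \(i\ge t\).

In this answer, the stages after \(t\) vanish. Since \(|\ell_t|\le\kappa\), stage \(t\) contributes
\[
\rho H_t+E_t=3\rho\chi\bigl(\tfrac{q_{t-1}-6}{3}\bigr)+\chi(q_{t-1}-7)\bigl(2\rho+\Phi_t(y)\bigr).
\]
Thus the answer is determined by the query, \((U_i,w_i)_{i<t}\), and the single number \(\Phi_t(y)\).

The answer equals \(\bar f(z,y)\) whenever \(|\ip{w_i}{z}|\le r\) for all \(i\ge t\). Indeed, in that case \(|\pi_i|,|q_i|\le1\) for these indices. Such values do not affect \(G\), they keep the later stages off, and they do not affect the cutoffs in \(\bar q\). Finally, the factor \((\ell_t-\kappa)_+=0\) removes the dependence of \(J_t\) on \(q_t\).

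\emph{The keys stay hidden.} Until the level exceeds \(i\), the simulated interaction depends only on \(U_1,\ldots,U_S\) and \(w_1,\ldots,w_{i-1}\). Given these, \(w_i\) is uniform on the unit sphere of a subspace of dimension at least \(m/2\). Therefore, for each query and for the output, the probability that the point is issued at a level at most \(i\) and has \(|\ip{w_i}{z}|>\|z\|/R\) is at most \(2e^{-m/(4R^2)}\).

By \eqref{eq:regime}, the union of these at most \(S(N+1)\) events has probability at most \(1/100\). Outside this union, the simulated and true interactions agree until the simulator halts, since \(\|z\|/R\le r\). If the simulator does not halt, the output also satisfies \(|\pi_S|\le1\).

\emph{Most stages are expensive.} Call a level \emph{short} if it is reached and then left within its first \(N_0\) tests. Condition on all keys and on \(U_i\) for \(i\ne t\). The first point tested at level \(t\) is then fixed. Each further point is determined by the earlier values of \(\Phi_t\), as long as the level does not change. These points are thus an initial part of the queries of an algorithm that interacts with \(\Phi_t\) alone. By Lemma~\ref{lem:stage}, level \(t\) is short with probability at most \(1/100\).

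Markov's inequality shows that, with probability at least \(0.98\), at most \(S/2\) levels are short. A level that is left and is not short answers at least \(N_0\) queries. Since \(N<SN_0/2\), the simulator does not halt on this event.

Consequently, with probability at least \(0.96\), the instance is regular and the true output satisfies \(|\pi_S|\le1\). Averaging also over the seed, we obtain a regular instance on which the output satisfies \eqref{eq:nonstationary} with probability at least \(0.96\).

\emph{Scaling.} Define
\[
f(x):=\alpha\varsigma\,\bar f(x/\varsigma),\qquad\alpha:=\frac{32\epsilon}{\lambda^3},\qquad\varsigma:=\frac{20\eta}{\kappa}.
\]
A query to \(f\) is equivalent to a query to \(\bar f\). At a point satisfying \eqref{eq:nonstationary}, the corresponding distance for \(f\) at radius \(\eta\) is at least \(2\epsilon\). By Lemma~\ref{lem:geometry}, the gap of \(f\) is at most \(CS\eta\epsilon\), and its Lipschitz constant is at most \(C\epsilon(\sqrt K+\sqrt{\log S})\).

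Take \(S:=\lfloor c_2\Delta/(\eta\epsilon)\rfloor\) and \(K:=\lfloor c_2k\rfloor\) for a small absolute constant \(c_2\). With suitable constants in \eqref{eq:conditions}, these choices satisfy \eqref{eq:regime} and give \(f\in\mathcal F(n,L,\Delta)\). Finally, \(SN_0/2\) is at least a constant multiple of \(n\Delta k/(\eta\epsilon\log k)\), which proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:tight} and \ref{cor:federated}]
Under the additional condition of Corollary~\ref{cor:tight}, we have \(k=L^2/\epsilon^2\), and Theorem~\ref{thm:main} gives the lower bound. The upper bound follows from Proposition~\ref{prop:upper} with accuracy \(\epsilon/3\) and Markov's inequality.

For Corollary~\ref{cor:federated}, a single \(N\)-query algorithm can simulate the server and all clients when every local loss equals \(f\). Apply Theorem~\ref{thm:main} to this algorithm and use \(\nabla f_\eta(\widehat x)\in\partial_\eta f(\widehat x)\).
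\end{proof}

\end{document}
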